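# Propagated Beliefs Are Almost Never Flows: Rigidity and Identifiability of Polynomial Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bernstein normalizing flow (BNF) represents a density on the unit box as the Jacobian determinant of a polynomial diffeomorphism. When the initial and transition densities of a Markov chain have this form, every future belief is a polynomial. Two questions follow: *is that polynomial again the density of a polynomial flow, and does a density determine its flow?* We answer both without restricting the degree or architecture of the flow being sought. In dimension at least two, for almost every BNF Markov chain, no propagated belief is the density of any polynomial flow. Thus Moser's theorem on prescribed Jacobians fails generically for polynomials, and $\frac45(1+u_1u_2)$ is an explicit counterexample. On the other hand, almost every polynomial flow, triangular or not, is determined by its density up to the symmetries of the box. This gives generic identifiability of nonlinear independent component analysis with polynomial unmixing. Both results come from one fact: a flow and its density have the same Newton cone at a corner of the box.

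## Introduction

A normalizing flow supplies a density together with coordinates in which the state has independent components. Amorese and Lahijanian (2025) introduced flows that are polynomial throughout, so that the belief of a learned Markov chain can be propagated exactly. Their recursion starts from a flow and returns a density of bounded degree, but it does not return a flow.

One might hope to recover a flow by raising the degree, composing layers, or giving up triangularity. Moser's theorem encourages this hope, since it provides infinitely many smooth flows for every smooth positive density. This paper asks: *how many polynomial flows does a polynomial density have?*

The answer is that a typical density has none, and a typical flow shares its density with no other. We make three contributions.

1. We prove that a polynomial flow and its density have the same Newton cone. It follows that a positive density has finitely many flows of each degree.
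2. We show that every positive polynomial density is a BNF belief, while almost no belief is the density of a polynomial flow.
3. We show that almost every BNF, and almost every unrestricted polynomial flow, is identifiable among polynomial flows of *all* degrees.

### Related Work

Moser (1965) proved that smooth positive densities of equal mass on a closed connected manifold are related by a diffeomorphism. Bruveris et al. (2018) treat manifolds with corners, which include the box. For a polynomial density, the triangular map of Rosenblatt (1952) gives a *rational* solution. To our knowledge, neither existence nor uniqueness of polynomial solutions on the box has been studied.

Known limitations of flows concern particular architectures, such as volume-preserving ones (Draxler et al. 2024). Amorese and Lahijanian (2026) find restrictions on sum-of-squares transition models. The obstruction below applies to every polynomial architecture on the box at once.

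Nonlinear independent component analysis (ICA) is not identifiable in general (Hyvärinen and Pajunen 1999). Positive results without side information use, for example, conformal maps (Buchholz et al. 2022) or piecewise affine maps with mixture priors (Kivva et al. 2022). Manring and Huang (2026) allow analytic maps when the source densities have interior kinks, and they note that identifiability fails in that class for Beta sources. Our result covers uniform and generic polynomial sources, with as many observations as sources and no sparsity or orthogonality assumption. Dahlgren et al. (2026) recover the parameters of a polynomial network from its function, whereas we recover the function from its density.

Leading-form arguments are standard in work on the Jacobian conjecture (van den Essen 2000). The closest result we know is that of Lang and Maslamani (1994), which we cite from memory and do not use. It treats maps with *constant* Jacobian whose $i$-th component is divisible by $u_i$, and we claim no novelty for that case of Theorem 1. Theorem 2 is analogous to the finiteness of the Wronski map (Eisenbud and Harris 1983). Deopurkar et al. (2019) study generic finiteness of a higher-dimensional ramification map within a fixed linear series. We obtain uniqueness with no degree bound on the competing map.

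**Notation.** Let $\mathbb U^n=(0,1)^n$, with coordinates $\mathbf u=(u_1,\dots,u_n)$ and unit vectors $\mathbf e_i$. We write $\mathbf u_{\le r}=(u_1,\dots,u_r)$, and likewise for maps. The Jacobian *determinant* is $Jg=\det(\partial_jg_i)$. A scalar degree is a total degree. Polynomials of bounded degree converge coefficientwise. A density is *positive* if it is positive on the closed box. A *symmetry* is one of the $2^nn!$ maps generated by coordinate permutations and the reflections $u_i\mapsto1-u_i$.

## Problem Formulation

**Definition 1 (Polynomial Flow).** A polynomial flow is a real polynomial map $g$ that restricts to a diffeomorphism of $\mathbb U^n$ onto itself. Its density is $|Jg|$, which is the density of $\mathbf u$ when $g(\mathbf u)$ is uniform.

The class is closed under composition, so it includes flows of every depth. Independent latent coordinates with polynomial densities that are positive on $(0,1)$ add nothing, because their distribution functions form one more layer.

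A BNF Markov chain consists of a BNF density $p_0$ and a conditional BNF density $p(\mathbf u\mid\mathbf w)$, both recalled in the next section. Its beliefs are

$$p_k(\mathbf u)=\int_{\mathbb U^n}p(\mathbf u\mid\mathbf w)\,p_{k-1}(\mathbf w)\,d\mathbf w,\qquad k\ge1.\tag{1}$$

**Problem 1.** Determine (i) whether the beliefs $p_k$ are densities of polynomial flows, and (ii) whether two polynomial flows with the same density differ by a symmetry of the latent box.

### Challenges

Counting parameters does not settle either question. The belief lies in a fixed finite-dimensional space, while the candidate flows have arbitrarily many coefficients. High-order terms can also cancel in a determinant: the map $(u_1+u_2^N,u_2)$ has Jacobian one for every $N$. An argument must therefore use the boundary of the box.

### Approach Overview

A polynomial that vanishes on a facet vanishes on the entire complex hyperplane containing it. We show that this prevents cancellation along certain rays of exponents. Rescaling then gives a compactness theorem, which lets us pass from one well-chosen example to almost every model. All proofs are in the Appendix.

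## Preliminaries

### Bernstein Normalizing Flows

Let $B_j^m(t)=\binom mjt^j(1-t)^{m-j}$, and let $\mathbf d=(d_1,\dots,d_n)$ have positive entries. A BNF of degree $\mathbf d$ is specified by polynomials $\pi^i(\mathbf u_{\le i})$ of degree at most $d_i-1$ in $u_i$ and at most $d_j$ in $u_j$ for $j<i$. They have nonnegative coefficients in the tensor Bernstein basis and satisfy $\int_0^1\pi^i\,du_i=1$. The flow is $g_i=\int_0^{u_i}\pi^i$, and its density is $\prod_i\pi^i$. In a conditional BNF, each $\pi^i$ also depends on $\mathbf w$, with degree at most $\mathbf d$.

The coefficients form a full-dimensional polytope in the affine space defined by the normalization constraints. "Almost every" refers to Lebesgue measure on that space.

### Generic Properties

A subset of a complex affine space is *constructible* if it is a finite Boolean combination of algebraic sets. Polynomial preimages of constructible sets are constructible, and so are polynomial images, by Chevalley's theorem. A constructible set either lies in a proper algebraic subset or contains the complement of one, and such a complement is dense in the Euclidean topology (Mumford 1999, Chapter I). We use the following consequence.

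> **(G)** If a constructible subset of $\mathbb C^N$ misses a nonempty Euclidean open set, then its real points form a Lebesgue null set in $\mathbb R^N$.

## Rigidity of Polynomial Flows

Let $\mathcal V_D$ be the affine space of *complex* polynomial maps of degree at most $D$ such that

$$g_i|_{u_i=0}=0,\qquad g_i|_{u_i=1}=1,\qquad 1\le i\le n.\tag{2}$$

Call $g\in\mathcal V_D$ *regular* if $Jg(\mathbf 0)\ne0$. Call a flow *normalized* if it satisfies (2).

**Lemma 1 (Normal Form).** Every polynomial flow equals $\sigma\circ g$ for a symmetry $\sigma$ and a normalized flow $g$. If its density $p$ satisfies $p(\mathbf 0)>0$, then $Jg=p$. Conversely, every real $g\in\mathcal V_D$ sufficiently close to the identity is a flow.

### Newton Cones

The *Newton cone* $\operatorname{cone}(h_1,\dots,h_r)$ is the convex cone generated by the exponent vectors of all monomials occurring in $h_1,\dots,h_r$.

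**Theorem 1.** Let $G_i=u_i^{m_i}h_i$, where $m_i\ge1$, $h_i\in\mathbb C[\mathbf u]$ and $h_i(\mathbf 0)\ne0$. Then $JG=q\prod_iu_i^{m_i-1}$ for a polynomial $q$ with $q(\mathbf 0)\neq0$, and

$$\operatorname{cone}(q)=\operatorname{cone}(h_1,\dots,h_n).$$

In particular, if $q$ is constant, so is every $h_i$.

Theorem 1 involves only the facets through the origin. The opposite facets turn it into an obstruction.

**Corollary 1.** Let $g\in\mathcal V_D$ be regular.

(a) If $\mathbf e_i$ is outside the linear span of the exponents of $Jg$, then $g_i=u_i$.

(b) If $Jg$ depends only on $\mathbf u_{\le r}$, then so does $g_{\le r}$, and $g_i=u_i$ for $i>r$.

(c) For $n\ge2$, the Jacobian $Jg$ cannot equal the density

$$p^\star(\mathbf u)=\tfrac45(1+u_1u_2).$$

### Compactness

**Theorem 2.** Suppose $g^\nu\in\mathcal V_D$ and $Jg^\nu\to p$, where $p(\mathbf 0)\ne0$. Then a subsequence of $g^\nu$ converges to some $g\in\mathcal V_D$ with $Jg=p$. Moreover, only finitely many elements of $\mathcal V_D$ have Jacobian $p$.

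Thus *every* positive density has at most finitely many polynomial flows of each degree. By Corollary 1(c), $p^\star$ also has positive total variation distance from the set of flow densities of any fixed degree.

## Belief Propagation

Propagation can produce any positive polynomial density.

**Proposition 1.** Every positive polynomial density is the belief $p_1$ of a BNF Markov chain with uniform $p_0$. The transition density can be chosen to depend on $\mathbf w$ only through $w_1$.

Polynomial flows produce almost none of them.

**Theorem 3.** Let $n\ge2$.

(a) Fix $\mathbf d$ with $d_1,d_2\ge1$. Almost every polynomial density of degree at most $\mathbf d$ is not the density of any polynomial flow.

(b) Fix $\mathbf d$ with $d_1,d_2\ge2$. For almost every BNF Markov chain of degree $\mathbf d$, none of the beliefs $p_1,p_2,\dots$ is the density of a polynomial flow.

Both statements remain true if the density is padded with any finite number of independent uniform coordinates and the flow acts on the larger box.

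**Remark 1.** Theorem 3 is consistent with the universality and exact propagation of BNFs. Beliefs can be approximated by flows, and sampled exactly by running the chain. The assumption $n\ge2$ is necessary, since in one dimension the distribution function is a polynomial flow.

**Remark 2.** For $p^\star$, even a dependent polynomial latent density $q$ does not help. Suppose $p^\star=(q\circ g)|Jg|$. As $1+u_1u_2$ is irreducible, one factor is constant. Corollary 1(c) excludes constant $q$. Hence $Jg$ is constant, and $g$ is a symmetry by Corollary 1(a).

## Identifiability

We now turn to densities that do have a flow. Consider a model $g_\theta=\ell_L\circ\dots\circ\ell_1$ with $L\ge1$ independently parameterized layers of prescribed degrees, of either of the following types.

- **Triangular.** Each layer ranges over the BNFs of its degree.
- **Unrestricted.** Each layer ranges over all normalized flows of at most its degree. Any chosen layers may instead be required to act coordinatewise.

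In the second case the parameters are the coefficients subject to (2). By Lemma 1, the admissible parameters have nonempty interior.

**Theorem 4.** In either model, almost every $\theta$ has the following properties.

(a) A polynomial flow of *any* degree has the same density as $g_\theta$ if and only if it equals $\sigma\circ g_\theta$ for a symmetry $\sigma$.

(b) If polynomial flows of bounded degree have densities converging in total variation to that of $g_\theta$, then their normal forms converge to $g_\theta$.

By part (b), consistent density estimation with polynomial flows of bounded degree recovers the latent coordinates. This holds even if the fitted model has a larger degree or a different architecture than the true one.

**Remark 3 (Nonlinear ICA).** Take the last layer to be coordinatewise. It then encodes unknown polynomial densities for independent sources. For almost every such model, Theorem 4 shows that any other polynomial flow with independent sources having positive polynomial densities recovers the same sources, up to order and coordinatewise reparameterization.

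## Evaluations

Two exact examples illustrate the results. Write $s_i=2u_i-1$.

### A Stationary Belief With No Flow

Let

$$p_0=1+\tfrac15s_1,\qquad p(\mathbf u\mid\mathbf w)=(1+as_1)(1+as_2),\qquad a=\tfrac15+\sqrt{\tfrac{18}{37}}\left(2w_1-1-\tfrac1{15}\right).\tag{3}$$

On $[0,1]$ we have $-0.55<a<0.86$. Each factor is affine in each variable and positive at the vertices, so its Bernstein coefficients are positive. Hence (3) is a BNF Markov chain of any degree $\mathbf d$ with $d_1,d_2\ge2$.

Under $p_0$, the variable $s_1$ has mean $\frac1{15}$ and variance $\frac13-\frac1{225}=\frac{74}{225}$. Therefore $\mathbb E[a]=\frac15$ and $\mathbb E[a^2]=\frac1{25}+\frac{18}{37}\cdot\frac{74}{225}=\frac15$. It follows that

$$p_1=1+\tfrac15(s_1+s_2+s_1s_2)=\tfrac45(1+u_1u_2)=p^\star.$$

The first marginal of $p^\star$ is again $1+\frac15s_1$, so $p_k=p^\star$ for all $k\ge1$. This chain leaves the class of polynomial flow densities in one step and never returns. Its belief does have the rational flow

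$$\left(\frac{4u_1+u_1^2}{5},\ \frac{u_2(2+u_1u_2)}{2+u_1},\ u_3,\dots,u_n\right).$$

### A Density With Two Flows

For $n=2$ and $0<|c|<1$, the density $1+cs_1s_2$ has the two normalized flows

$$\big(u_1,\ u_2-cs_1u_2(1-u_2)\big)\qquad\text{and}\qquad\big(u_1-cs_2u_1(1-u_1),\ u_2\big).$$

So "almost every" cannot be replaced by "every" in Theorem 4, even for BNFs of degree two.

## Conclusion

Polynomial flows approximate all continuous positive densities on the box, yet they represent almost no polynomial density exactly. Belief propagation almost always leaves the class, and almost every flow in the class is recoverable from its density.

Three questions remain open. We do not know whether the degree of a flow is bounded in terms of $n$ and the degree of its positive density. We give no rate for the distance from $p^\star$ to the flow densities of degree $D$. Finally, our finiteness argument does not cover densities that vanish at every vertex.

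## Appendix

### Proof of Lemma 1

A polynomial flow $f$ maps the closed box onto itself. It maps the boundary onto the boundary, because it is a homeomorphism of the interior. On each facet $F$, the polynomial $\prod_if_i(1-f_i)$ vanishes, so one of its factors vanishes identically there. Thus $f(F)$ lies in some facet $\tau(F)$.

These facets cover the boundary, so $\tau$ is a permutation of the $2n$ facets. It sends intersecting pairs to intersecting pairs. By counting, it sends opposite pairs to opposite pairs. Such a permutation is induced by a symmetry $\sigma$, and $g=\sigma^{-1}\circ f$ satisfies (2).

The sign of $Jg$ is constant on $\mathbb U^n$, and $Jg(\mathbf 0)=\prod_i\partial_ig_i(\mathbf 0)\ge0$. Hence $Jg=p$ when $p(\mathbf 0)>0$.

Conversely, suppose the derivative of a real $g\in\mathcal V_D$ differs from the identity by less than one in operator norm on the closed box. Then $g$ is an injective local diffeomorphism, and each $g_i$ increases strictly in $u_i$. By (2), $g$ maps the interior into the interior and the boundary into the boundary. So $g(\mathbb U^n)$ is open and closed in $\mathbb U^n$, and equals it. ∎

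### Proof of Theorem 1

We have $u_j\partial_jG_i=u_i^{m_i}(m_i\delta_{ij}h_i+u_j\partial_jh_i)$. Taking determinants gives the factorization, with

$$q=\det\big(m_i\delta_{ij}h_i+u_j\partial_jh_i\big),\qquad q(\mathbf 0)=\prod_im_ih_i(\mathbf 0).$$

Put $C=\operatorname{cone}(h_1,\dots,h_n)$. Every matrix entry has its exponents in $C$, so $\operatorname{cone}(q)\subseteq C$. The cone $C$ is finitely generated and lies in the nonnegative orthant, so it is generated by its extreme rays. It suffices to show that each extreme ray $\rho$ contains a nonzero exponent of $q$.

Let $\alpha\in\mathbb Z_{\ge0}^n$ be the primitive vector on $\rho$, and put $z=\mathbf u^\alpha$. A sum of vectors of $C$ lies on $\rho$ only if every summand does. Deleting the monomials off $\rho$ is therefore a ring homomorphism on polynomials with exponents in $C$. It commutes with each $u_j\partial_j$.

This homomorphism sends $h_i$ to a nonzero polynomial $f_i(z)$, say of degree $l_i$ and with leading coefficient $c_i$. Some $l_i$ is positive, since $\rho$ contains a nonzero generator of $C$. It sends $q$ to

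$$\det\big(m_i\delta_{ij}f_i(z)+\alpha_jzf_i'(z)\big).$$

Row $i$ has degree at most $l_i$. By the matrix determinant lemma, the coefficient of $z^{l_1+\dots+l_n}$ is

$$\Big(\prod_ic_i\Big)\det\big(m_i\delta_{ij}+l_i\alpha_j\big)=\Big(\prod_ic_im_i\Big)\Big(1+\sum_i\frac{l_i\alpha_i}{m_i}\Big)\ne0.$$

Hence $(l_1+\dots+l_n)\alpha$ is an exponent of $q$. ∎

### Proof of Corollary 1

Write $g_i=u_ih_i$. Regularity gives $h_i(\mathbf 0)\ne0$. By Theorem 1, the exponents of every $h_i$ lie in the linear span $S$ of the exponents of $Jg$.

If $\mathbf e_i\notin S$, distinct exponents in $S$ remain distinct when their $i$-th entries are deleted. Setting $u_i=1$ then merges no monomials of $h_i$. Since $h_i|_{u_i=1}=1$ and $h_i(\mathbf 0)\ne0$, we get $h_i=1$. This proves (a). Part (b) follows because $S\subseteq\operatorname{span}(\mathbf e_1,\dots,\mathbf e_r)$ in that case.

If $Jg=p^\star$, then $S$ is spanned by $\mathbf e_1+\mathbf e_2$ and contains no $\mathbf e_i$. By (a), $g$ is the identity, whose Jacobian is not $p^\star$. ∎

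### Proof of Theorem 2

Put $p^\nu=Jg^\nu$. For large $\nu$ we can write $g_i^\nu=a_i^\nu u_ih_i^\nu$, where $h_i^\nu(\mathbf 0)=1$ and $\prod_ia_i^\nu=p^\nu(\mathbf 0)\neq0$. Let $c^\nu_{i,\alpha}$ be the coefficients of $h_i^\nu$, and set

$$R_\nu=\max_{i,\ \alpha\ne0}|c^\nu_{i,\alpha}|^{1/|\alpha|}.$$

Suppose $R_\nu\to\infty$ along a subsequence. The polynomials $h_i^\nu(\mathbf u/R_\nu)$ have coefficients of modulus at most one, with equality for some nonconstant monomial. A further subsequence converges to polynomials $H_i$ that satisfy $H_i(\mathbf 0)=1$ and are not all constant. However,

$$J\big(u_ih_i^\nu(\mathbf u/R_\nu)\big)_{i\le n}=\frac{p^\nu(\mathbf u/R_\nu)}{p^\nu(\mathbf 0)}\longrightarrow1.$$

So $(u_iH_i)_{i\le n}$ has Jacobian one, contradicting Theorem 1. The $h_i^\nu$ are therefore bounded.

By (2), $a_i^\nu h_i^\nu(\mathbf e_i)=1$. Hence $a_i^\nu=p^\nu(\mathbf 0)\prod_{j\ne i}h_j^\nu(\mathbf e_j)$ is bounded as well. Thus $g^\nu$ has a convergent subsequence, and its limit has Jacobian $p$.

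In particular, $\{g\in\mathcal V_D:Jg=p\}$ is a compact complex affine algebraic set, so it is finite. ∎

### Proof of Proposition 1

A polynomial that is positive on the closed box has positive Bernstein coefficients in all sufficiently high degrees (Garloff 1985). So, for some $m\ge1$,

$$p=\sum_{\mathbf j\in\{0,\dots,m\}^n}a^\star_{\mathbf j}\prod_i\beta_{j_i}(u_i),\qquad\beta_l=(m+1)B_l^m,$$

where $a^\star$ lies in the relative interior of the probability simplex $\Delta$.

Given $a\in\Delta$, cut $[0,1]$ into consecutive intervals $I_{\mathbf j}$ of lengths $a_{\mathbf j}$, in a fixed order. Let $\chi^a_{i,l}$ be the indicator of the union of those with $j_i=l$. These functions depend continuously on $a$ in $L^1$, and $\int_0^1\prod_i\chi^a_{i,j_i}=a_{\mathbf j}$.

The Durrmeyer operators $M_rf=(r+1)\sum_sB_s^r\int_0^1B_s^rf$ are positive and preserve constants. They are $L^1$ contractions, and $M_rf\to f$ in $L^1$ for every $f\in L^1$ (Derriennic 1981). The factors

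$$\pi^i=\sum_l(M_r\chi^a_{i,l})(w_1)\,\beta_l(u_i)$$

define a conditional BNF. From a uniform $p_0$, it yields $p_1=\sum_{\mathbf j}F_r(a)_{\mathbf j}\prod_i\beta_{j_i}(u_i)$, where

$$F_r(a)_{\mathbf j}=\int_0^1\prod_iM_r\chi^a_{i,j_i}.$$

The map $F_r:\Delta\to\Delta$ is continuous. It converges uniformly to the identity, because all factors take values in $[0,1]$ and the $\chi^a_{i,l}$ form a compact subset of $L^1$.

Choose a closed ball in $\Delta$ centered at $a^\star$. For large $r$, the map $a\mapsto a^\star+a-F_r(a)$ sends this ball into itself. Brouwer's theorem gives $a$ with $F_r(a)=a^\star$, and then $p_1=p$. ∎

### Proof of Theorem 3

Suppose $p(\mathbf 0)>0$ and $p$, possibly padded, is the density of a polynomial flow. By Lemma 1 and Corollary 1(b), $p\in J(\mathcal V_D)$ for some $D$, in the original dimension $n$.

The set $J(\mathcal V_D)$ is constructible. Its Euclidean closure does not contain $p^\star$, since Theorem 2 would otherwise contradict Corollary 1(c).

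For (a), the complex affine space of polynomials of degree at most $\mathbf d$ with integral one contains $p^\star$. By (G), the real points of its intersection with $J(\mathcal V_D)$ form a null set. Take the union over $D$, and add the null set where $p(\mathbf 0)=0$.

For (b), let $\theta$ collect the coefficients of the chain. By (1), $p_k(\theta)$ is polynomial in $\theta$, so it is defined on the complexified affine parameter space. The set

$$\{\theta:p_k(\theta)\in J(\mathcal V_D)\}$$

is constructible. It misses a neighborhood of the chain (3), for which $p_k=p^\star$. By (G), its real points form a null set. Take the union over $k\ge1$ and $D$, and add the boundary of the parameter polytope. For every remaining chain, all beliefs are positive and lie in no $J(\mathcal V_D)$. ∎

### Proof of Theorem 4

Call a regular $g\in\mathcal V_E$ *$E$-unique* if no other element of $\mathcal V_E$ has the same Jacobian. By Theorem 2,

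$$g\text{ is }E\text{-unique},\quad f^\nu\in\mathcal V_E,\quad Jf^\nu\to Jg\qquad\Longrightarrow\qquad f^\nu\to g.\tag{4}$$

For each large $E$, we will find an open set of complex parameters on which $g_\theta$ is $E$-unique. The first lemma detects triangular structure from one edge of the box.

**Lemma 2.** Let $f\in\mathcal V_E$ be regular, and suppose $\deg_tf_n(t\mathbf e_n)\ge1+\deg_{u_n}Jf$. Then $f_1,\dots,f_{n-1}$ do not depend on $u_n$.

*Proof.* Write $\mathbf u=(\mathbf v,t)$ and $f_i=u_ih_i$ for $i<n$. Let $m=\deg_tf_n(\mathbf 0,t)$. On the edge $\mathbf v=\mathbf 0$,

$$Jf(\mathbf 0,t)=\partial_tf_n(\mathbf 0,t)\prod_{i<n}h_i(\mathbf 0,t).$$

This polynomial is nonzero and has degree at most $m-1$. So each $h_i(\mathbf 0,t)$ is a nonzero constant.

Suppose some $h_i$ depends on $t$. Consider the monomials $\mathbf v^\alpha t^a$ with $\alpha\ne0$ that occur in $h_1,\dots,h_{n-1}$ or in the Laurent polynomial $t^{-m}f_n$. The largest ratio $a/|\alpha|$ among them is a number $\lambda>0$.

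Give $t$ weight $1$ and the other variables weight $-\lambda$. Every monomial of $h_1,\dots,h_{n-1},t^{-m}f_n$ then has weight at most zero. Their weight-zero parts $H_1,\dots,H_n$ are polynomials, since weight zero forces $a=\lambda|\alpha|\ge0$. They have nonzero constant terms and are not all constant.

The components of $f$ have top-weight parts

$$G=(u_1H_1,\dots,u_{n-1}H_{n-1},t^mH_n).$$

By multilinearity, $JG$ is the part of $Jf$ of weight $m-1$. Since $\deg_tJf\le m-1$ and $\lambda>0$, this part is a constant multiple of $t^{m-1}$. Theorem 1 makes every $H_i$ constant, a contradiction. ∎

**Lemma 3.** Let $f,g\in\mathcal V_E$ be regular, with $Jf=Jg$ and $g$ triangular. Let $0\le r\le n$, and suppose $\deg_tf_i(t\mathbf e_i)\ge\deg_{u_i}g_i$ for all $i>r$. Then $f_i=g_i$ for $i>r$. Moreover, $f_{\le r}$ depends only on $\mathbf u_{\le r}$ and has the same Jacobian as $g_{\le r}$.

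*Proof.* Assume $r<n$. Triangularity gives $\deg_{u_n}Jg=\deg_{u_n}g_n-1$. By Lemma 2, $f_{<n}$ does not depend on $u_n$, so

$$J(f_{<n})\,\partial_nf_n=J(g_{<n})\,\partial_ng_n.$$

Integrating over $u_n\in[0,1]$ and using (2) gives $J(f_{<n})=J(g_{<n})$. Hence $\partial_nf_n=\partial_ng_n$, and $f_n=g_n$ by (2). The maps $f_{<n}$ and $g_{<n}$ satisfy the hypotheses in dimension $n-1$, so induction finishes the proof. ∎

**Lemma 4.** Let $1\le m_i\le E$. For $\varepsilon>0$, let $\psi_{i,\varepsilon}(t)$ be polynomials of exact degree $m_i$ that fix $0$ and $1$ and tend to $t$ as $\varepsilon\to0$. There exist $\varepsilon_1,\dots,\varepsilon_n>0$ such that the coordinatewise map $\varphi$ with $\varphi_i=\psi_{i,\varepsilon_i}(u_i)$ is $E$-unique. Every triangular $g\in\mathcal V_E$ sufficiently close to $\varphi$, with $\deg_{u_i}g_i\le m_i$ for all $i$, is also $E$-unique.

*Proof.* We choose $\varepsilon_n,\dots,\varepsilon_1$ in that order, so that each map

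$$\varphi^{(r)}=(u_1,\dots,u_r,\varphi_{r+1},\dots,\varphi_n)$$

is $E$-unique. The identity $\varphi^{(n)}$ is $E$-unique by Corollary 1(a).

Suppose $\varphi^{(r)}$ is $E$-unique. Let $g\in\mathcal V_E$ be triangular and sufficiently close to it, with $\deg_{u_i}g_i\le m_i$ for $i>r$. By (4), every $f\in\mathcal V_E$ with $Jf=Jg$ is also close to $\varphi^{(r)}$. In particular, the coefficient of $u_i^{m_i}$ in $f_i$ is nonzero for $i>r$. Thus Lemma 3 applies to $f$ and $g$.

If $r\ge1$, take $g=\varphi^{(r-1)}$ with $\varepsilon_r$ small. Lemma 3 gives $f_i=g_i$ for $i>r$ and $J(f_{\le r})=\varphi_r'(u_r)$. Corollary 1(a), in dimension $r$, gives $f_i=u_i$ for $i<r$. Then $\partial_rf_r=\varphi_r'$, so $f=g$. This completes the induction.

If $r=0$, Lemma 3 gives $f=g$ directly, which proves the last assertion. ∎

The next lemma removes triangularity.

**Lemma 5.** Let $D\le E$, and let $\varphi$ be an $E$-unique coordinatewise map whose components all have exact degree $D$. Then every $g\in\mathcal V_D$ sufficiently close to $\varphi$ is $E$-unique.

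*Proof.* Otherwise there are $g^\nu\to\varphi$ in $\mathcal V_D$ and $f^\nu\in\mathcal V_E$ with $f^\nu\ne g^\nu$ and $Jf^\nu=Jg^\nu$. By (4), $f^\nu\to\varphi$. After passing to a subsequence, one of two cases holds for all $\nu$.

*Case 1: $\deg f^\nu>D$.* Let $c^\nu_{i,\alpha}$ be the coefficients of $f_i^\nu$, and put

$$\eta_\nu=\max_{i,\ |\alpha|>D}|c^\nu_{i,\alpha}|^{1/(|\alpha|-D)}.$$

Then $\eta_\nu>0$ and $\eta_\nu\to0$. Consider the rescaled maps $\eta_\nu^Df^\nu(\mathbf u/\eta_\nu)$. Their coefficients of degree below $D$ tend to zero, and those of degree $D$ are unchanged. Those of higher degree have maximum modulus one.

A subsequence therefore converges to a map $G$ with

$$G_i=b_iu_i^D+(\text{terms of degree}>D),\qquad u_i\mid G_i,$$

where $b_i\ne0$ is the leading coefficient of $\varphi_i$. At least one higher-degree term is nonzero.

The rescaled maps have Jacobians $\eta_\nu^{n(D-1)}(Jg^\nu)(\mathbf u/\eta_\nu)$. Since $\deg Jg^\nu\le n(D-1)$ and $Jg^\nu\to J\varphi$, we obtain

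$$JG=\prod_iDb_iu_i^{D-1}.\tag{5}$$

Fix $i$ and write $G_i=u_i^\mu H_i$, where $\mu\ge1$ and $u_i\nmid H_i$. Let $N_i=\det(\partial_lG_j)_{j,l\ne i}$. Its lowest-degree part is $\prod_{j\ne i}Db_ju_j^{D-1}$, so $u_i\nmid N_i$. Expanding $JG$ along row $i$ gives

$$JG\equiv\mu u_i^{\mu-1}H_iN_i\pmod{u_i^\mu}.$$

Thus $u_i$ divides $JG$ exactly $\mu-1$ times, and (5) forces $\mu=D$.

Now $G_i=u_i^DH_i$ with $H_i(\mathbf 0)=b_i$ for every $i$. By (5) and Theorem 1, all $H_i$ are constant. This contradicts the presence of a higher-degree term.

*Case 2: $\deg f^\nu\le D$.* A subsequence of $(f^\nu-g^\nu)/\|f^\nu-g^\nu\|$ converges to some $v\ne0$. Each $v_i$ has degree at most $D$ and vanishes at $u_i=0$ and $u_i=1$. Since $J$ is a polynomial map and both sequences tend to $\varphi$, its derivative at $\varphi$ annihilates $v$:

$$\sum_i\partial_iv_i\prod_{j\ne i}\varphi_j'(u_j)=0.$$

The polynomial $\varphi_i'(u_i)$ divides every summand other than the $i$-th, and it is coprime to $\prod_{j\ne i}\varphi_j'(u_j)$. It therefore divides $\partial_iv_i$. Comparing degrees gives $\partial_iv_i=c_i\varphi_i'$ for a constant $c_i$. Integration over $u_i\in[0,1]$ gives $c_i=0$. Hence $v_i=0$ for every $i$, a contradiction. ∎

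**Completion of the proof.** Complexify the affine parameter space of the model. Composition preserves (2), so $\theta\mapsto g_\theta$ is a polynomial map into $\mathcal V_E$ for every large $E$. Fix such an $E$.

Let $d_{l,i}$ be the $i$-th entry of the degree vector of layer $l$ in the triangular case, and the total degree of that layer in the unrestricted case. Put $m_i=\prod_ld_{l,i}$. The parameter space of layer $l$ contains the coordinatewise map with components

$$u_i+\varepsilon_i\big(u_i^{d_{l,i}}-u_i\big).$$

Composing these maps over the layers gives families $\psi_{i,\varepsilon_i}$ as in Lemma 4. Thus the map $\varphi$ of that lemma equals $g_{\theta_E}$ for some parameter $\theta_E$.

In the triangular case, every $g_\theta$ is triangular with $\deg_{u_i}(g_\theta)_i\le m_i$, so the last assertion of Lemma 4 applies. In the unrestricted case, all $m_i$ equal one number $D$ and $g_\theta\in\mathcal V_D$, so Lemma 5 applies. In both cases, $g_\theta$ is $E$-unique on a complex neighborhood of $\theta_E$.

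The parameters for which $g_\theta$ is not $E$-unique form a constructible set. Indeed, this set is the union of $\{Jg_\theta(\mathbf 0)=0\}$ and the projection of

$$\{(\theta,f):f\in\mathcal V_E,\ f\ne g_\theta,\ Jf=Jg_\theta\}.$$

By (G), its real points form a null set. Taking the union over $E$, we find that almost every $g_\theta$ is $E$-unique for all large $E$.

Part (a) now follows from Lemma 1. For (b), total variation convergence of polynomial densities of bounded degree is equivalent to coefficientwise convergence, so Lemma 1 and (4) apply. ∎
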